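\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\im}{Im}

\title{Exact Worst-Case Rates and Gains for Incremental Stability\\ of Discrete-Time Projected Controllers}
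\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertollo, van den Eijnden and Heemels showed that a discrete-time controller remains incrementally input-to-state stable ($\delta$ISS) after projection on sufficiently regular input-dependent convex sets, provided that it is a contraction in the projection metric. We replace contraction by an exact condition. For nominal dynamics that are globally Lipschitz in the state and uniformly continuous in the input, exponential incremental stability holds uniformly over all such constraints if and only if a growth rate, defined through lines and points only, is less than one. In that case a single $\delta$ISS Lyapunov function serves all the constraints. For linear controllers the rate is a joint spectral radius, and if it is at least one, then some constraint destroys even asymptotic incremental stability. When the whole state of a linear controller may be constrained, stability can be preserved although no common quadratic Lyapunov function exists, but the best quadratic rate exceeds the true rate by a factor of at most $9/8$, in every dimension. Finally, for contractive controllers whose dynamics and projections are uniformly Lipschitz in the input, we find the smallest incremental gain that the Lipschitz constants guarantee. This gives a weaker small-gain condition for the closed loop.
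\end{abstract}

\section{Introduction}

A projected controller computes a nominal state update and then moves it to the nearest point of a set that depends on the current tracking error. The best-known instance is the hybrid integrator-gain system (HIGS), developed for motion control \cite{Deenen} and studied in discrete time in \cite{Sharif}. For such elements, incremental stability \cite{Angeli,Tran} is a natural requirement, since it bounds the sensitivity of every response to changes in the input and in the initial state. One would like to deduce it from the nominal dynamics alone.

Results of this kind are available in continuous time \cite{Heemels,Singh}, and an incremental small-gain analysis of HIGS is given in \cite{Eijnden}. In discrete time, Bertollo, van den Eijnden and Heemels \cite[Theorem 4.2]{BEH} proved that projection preserves incremental input-to-state stability ($\delta$ISS) when the constraint is sufficiently regular and the nominal map is a contraction in the norm that defines the projection. Suppose that the contraction factor is $\alpha$, and that the nominal map and the projection are Lipschitz in the input with constants $b$ and $k$. Their argument then gives the incremental gain $(b+k)/(1-\alpha)$.

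With linear nominal dynamics, a projected controller can also be treated as a Lur'e system. Sufficient conditions of circle-criterion type appear in \cite{Gilmore}, and Shima, Davydov and Bullo \cite{Shima} give matrix inequalities that are necessary and sufficient for contraction in a \emph{quadratic} norm. Non-quadratic criteria for time-varying sector nonlinearities, based on difference inclusions, are classical \cite{Molchanov}. For compositions of affine maps with coordinatewise nonlinearities, Combettes and Pesquet \cite[Theorem 5.2]{CP} bound the Lipschitz constant by products of extreme matrices.

We improve both the hypothesis and the conclusion of the preservation theorem of \cite{BEH}, in three steps. First, for nonlinear, possibly nonsmooth, globally Lipschitz controllers, we show that the worst convex constraints are built from lines and points. This yields a number $\rho_W(f_c)$ such that $\rho_W(f_c)<1$ implies $\delta$ISS for every admissible constraint, and is necessary for an exponential estimate that is uniform in the constraint (Theorem~\ref{thm:main}). For linear controllers, necessity needs neither uniformity in the constraint nor an exponential rate (Theorem~\ref{thm:linear}). Second, for linear controllers whose whole state may be constrained, we prove that quadratic Lyapunov functions overestimate the rate by a factor of at most $9/8$ (Theorem~\ref{thm:ratio}), and we exhibit a controller for which they fail. The corresponding factor is $2$ for the test of \cite{BEH}, while the general guarantee for quadratic norms on switched systems in $\R^n$ is $\sqrt n$ \cite{AndoShih}. Third, in the contractive case, when the bound $k$ holds at every point to be projected, we reduce the gain $(b+k)/(1-\alpha)$ to
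\[
\frac{\alpha b+\sqrt{b^2+(1-\alpha^2)k^2}}{1-\alpha^2},
\]
and show that this value is attained in every dimension $n\ge2$ (Theorem~\ref{thm:gain}).

The necessity and optimality statements concern the worst case over a class of constraints, which is also the scope of \cite[Theorem 4.2]{BEH}. A particular constraint may behave better. We do not claim that the constant $9/8$ is optimal.

Section~\ref{sec:prelim} collects definitions and quoted results, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:preservation} treats rates, Section~\ref{sec:gain} treats gains, and Section~\ref{sec:examples} contains two examples. Technical proofs are in the appendices.

\smallskip\noindent
{\bf Notation:} We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\|A\|$ for the induced matrix norm, and $\|x\|_Q:=\sqrt{x^\top Qx}$ for $Q\succ0$. The smallest Lipschitz constant of a map $g$ is $\Lip(g)$, and $\sat_r(t):=\max\{-r,\min\{t,r\}\}$. The symbol $\im$ denotes the range of a matrix, or the union of the values of a set-valued map. The classes $\cK$, $\cK_\infty$ and $\mathcal{KL}$ have their usual meaning. For a signal $z$, we write $z^-$ for its previous value and $\|z\|_\infty:=\sup_j|z(j)|$. The prefix $\delta$ denotes a difference, as in $\delta x:=x_1-x_2$.

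\section{Preliminaries: Incremental stability, projections and matrix radii}
\label{sec:prelim}

Consider a system $x=F(x^-,e)$ with $x\in\R^n$ and $e\in\R^m$, where $n,m\ge1$. Let $x(j,\xi,e)$ be its solution with $x(0)=\xi$, and let $X\subset\R^n$ be forward invariant.

\begin{definition}
The system is \emph{$\delta$ISS on $X$}, with gain $\gamma$, if there are $\beta\in\mathcal{KL}$ and $\gamma\in\cK$ such that
\begin{equation}\label{eq:dISS}
|x(j,\xi_1,e_1)-x(j,\xi_2,e_2)|\le\beta(|\delta\xi|,j)+\gamma(\|\delta e\|_\infty)
\end{equation}
for all $j\ge0$, all $\xi_1,\xi_2\in X$ and all bounded inputs $e_1,e_2$. It is \emph{incrementally uniformly globally asymptotically stable} ($\delta$UGAS) if, for some $\beta\in\mathcal{KL}$, \eqref{eq:dISS} holds with $X=\R^n$ whenever $e_1=e_2$.
\end{definition}

For a nonempty closed convex set $K\subset\R^n$, the Euclidean projection $x=\Pi_K(y)$ is characterized by
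\begin{equation}\label{eq:VI}
x\in K,\qquad \ip{y-x}{z-x}\le0\quad\text{for all }z\in K.
\end{equation}
Consequently,
\begin{equation}\label{eq:firm}
|\Pi_K(y_1)-\Pi_K(y_2)|^2\le\ip{\Pi_K(y_1)-\Pi_K(y_2)}{y_1-y_2},
\end{equation}
and both $\Pi_K$ and $\mathrm{Id}-\Pi_K$ are nonexpansive \cite{BC}.

The \emph{joint spectral radius} of a bounded set $\mathcal M$ of square matrices \cite{RS} and the \emph{numerical radius} of $A\in\R^{n\times n}$ are
\[
\mathrm{jsr}(\mathcal M):=\lim_{N\to\infty}\ \sup_{M_j\in\mathcal M}\|M_N\cdots M_1\|^{1/N},
\qquad
\omega(A):=\max_{z\in\mathbb C^n,\ |z|=1}|z^*Az|.
\]
We use three known results.

\begin{prop}\label{prop:known}\leavevmode
\begin{enumerate}[(i)]
\item {\rm (Berger and Wang \cite{BW})} The number $\mathrm{jsr}(\mathcal M)$ is the supremum, over $N\ge1$ and $M_j\in\mathcal M$, of the $N$-th root of the spectral radius of $M_N\cdots M_1$.
\item {\rm (Ando \cite{Ando})} For $A\in\R^{n\times n}$, there is a real symmetric $Z$ with $\|Z\|\le1$ and
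\[
\begin{bmatrix}\omega(A)(I+Z)&A\\A^\top&\omega(A)(I-Z)\end{bmatrix}\succeq0 .
\]
\item {\rm (S-lemma \cite{PT})} Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive at some point. If $q_0\ge0$ wherever $q_1\ge0$, then $q_0\ge\tau q_1$ for some $\tau\ge0$.
\end{enumerate}
\end{prop}

In (ii), Ando's theorem provides a Hermitian $Z$, which can be replaced by its entrywise real part because $A$ is real.

\section{Projected controllers and the preservation problem}
\label{sec:problem}

\subsection{Projected controllers}

Following \cite{BEH}, we start from a nominal controller $x=f_c(x^-,e)$, $u=h_c(x)$, and from a set $\cS_{eu}$ of allowed input-output pairs. The state is projected on $\cS(e):=\{x:(e,h_c(x))\in\cS_{eu}\}$ in a norm $\|\cdot\|_P$. The change of coordinates $x\mapsto P^{1/2}x$ makes this projection Euclidean. We work in these coordinates throughout, so all constants below depend on $P$. The projected controller is
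\begin{equation}\label{eq:proj}
x=F_\cS(x^-,e):=\Pi_{\cS(e)}\big(f_c(x^-,e)\big),\qquad u=h_c(x).
\end{equation}

\begin{assumption}\label{ass:f}
There are $\ell\ge0$ and $\sigma\in\cK$ such that, for all $x_1,x_2\in\R^n$ and $e_1,e_2\in\R^m$,
\[
|f_c(x_1,e_1)-f_c(x_2,e_2)|\le\ell|\delta x|+\sigma(|\delta e|).
\]
\end{assumption}

The hypothesis of \cite[Theorem 4.2]{BEH} is Assumption~\ref{ass:f} with $\ell<1$. Here $\ell$ is arbitrary.

The output map may limit the directions in which the constraint acts. To account for this, we fix a subspace $W\subset\R^n$ and let $\cC_W$ be the family of nonempty closed convex sets $K$ with $K+W^\perp=K$. If $h_c(x)=Cx$ and $W=(\ker C)^\perp$, the maps $\cS:\R^m\to\cC_W$ are exactly the maps with nonempty closed convex values that arise from some $\cS_{eu}$. The choice $W=\R^n$ allows all nonempty closed convex sets, and so covers every $h_c$. We denote by $E$ the orthogonal projector on $W^\perp$. By \eqref{eq:VI}, $E\,\Pi_K(y)=Ey$ for all $K\in\cC_W$.

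\begin{definition}\label{def:adm}
A map $\cS:\R^m\to\cC_W$ is \emph{admissible on} a set $X\supset\im\cS$ if there is $\alpha_\cS\in\cK_\infty$ such that
\begin{equation}\label{eq:adm}
\big|\Pi_{\cS(e_1)}(f_c(x,e_2))-\Pi_{\cS(e_2)}(f_c(x,e_2))\big|\le\alpha_\cS(|\delta e|)
\end{equation}
for all $x\in X$ and all $e_1,e_2$. It is \emph{$k$-regular} if
\[
|\Pi_{\cS(e_1)}(y)-\Pi_{\cS(e_2)}(y)|\le k|\delta e|
\]
for all $y\in\R^n$ and all $e_1,e_2$, and \emph{regular} if it is $k$-regular for some $k\ge0$.
\end{definition}

Any $X\supset\im\cS$ is forward invariant for \eqref{eq:proj}. Admissibility on $\im\cS$ is \cite[Assumption 3.5]{BEH}, and a regular map is admissible on $\R^n$. A translation $\cS(e)=K+s(e)$, with $K\in\cC_W$ and $s$ Lipschitz, is $\Lip(s)$-regular, because $\Pi_{K+s}(y)=y-(\mathrm{Id}-\Pi_K)(y-s)$.

\begin{remark}\label{rmk:adm}
Under Assumption~\ref{ass:f}, admissibility on $X$ is necessary for $\delta$ISS on $X$. Indeed, \eqref{eq:dISS} with $j=1$, $\xi_1=\xi_2=x$ and constant inputs gives $|F_\cS(x,e_1)-F_\cS(x,e_2)|\le\gamma(|\delta e|)$. The left-hand side of \eqref{eq:adm} is then at most $(\gamma+\sigma)(|\delta e|)$. This is why we keep track of the set $X$.
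\end{remark}

\subsection{Problem formulation}

By Remark~\ref{rmk:adm}, the hypothesis on the constraint cannot be weakened, and two questions remain. Which nominal maps $f_c$ make \eqref{eq:proj} incrementally stable for all admissible constraints, and at what rate? When $f_c$ is a contraction, what is the smallest gain that can be guaranteed?

\section{Exact conditions for preservation}
\label{sec:preservation}

\subsection{Nonlinear controllers}

Consider the compact set of orthogonal projectors
\[
\cD_W:=\{E+vv^\top:\ v\in W,\ |v|\in\{0,1\}\}.
\]
We call a set $L$ \emph{flat} if $L=z+\im D$ with $z\in\R^n$ and $D\in\cD_W$. Thus $L$ is a line or a point, extended along $W^\perp$, and $\Pi_L(y)=z+D(y-z)$. A \emph{chain of length $N$} is a map
\begin{equation}\label{eq:chain}
\Phi=\Pi_{K_N}\circ f_c(\cdot,e_N)\circ\cdots\circ\Pi_{K_1}\circ f_c(\cdot,e_1),\qquad e_j\in\R^m,\ K_j\in\cC_W .
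\end{equation}
The chain is \emph{flat} if every $K_j$ is flat. The only chain of length $0$ is the identity.

\begin{definition}
Let $\Lambda_N$ be the supremum of $\Lip(\Phi)$ over the flat chains of length $N$. The \emph{projected rate} of $f_c$ is
\[
\rho_W(f_c):=\lim_{N\to\infty}\Lambda_N^{1/N}=\inf_{N\ge1}\Lambda_N^{1/N}.
\]
\end{definition}

The limit exists and equals the infimum because $\Lambda_{N+N'}\le\Lambda_N\Lambda_{N'}$. Hence $\rho_W(f_c)<1$ if and only if $\Lambda_N<1$ for some $N$. Also, $\Lambda_N\le\ell^N$, so $\rho_W(f_c)\le\ell$. If $f_c$ is continuously differentiable in $x$, the chain rule gives
\begin{equation}\label{eq:jac}
\Lambda_N=\sup\|D_NJ_N\cdots D_1J_1\|,\qquad J_j:=\frac{\partial f_c}{\partial x}(x_{j-1},e_j),
\end{equation}
where the supremum is over all $x_j$, $e_j$ and $D_j\in\cD_W$ with $D_j(x_j-f_c(x_{j-1},e_j))=0$.

The key step is the following lemma. It plays the role of the reduction to extreme matrices in \cite{Molchanov,CP}, but the maps on either side of the projection may be nonlinear and nonsmooth.

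\begin{lemma}\label{lem:flat}
Let $g,h:\R^n\to\R^n$ be Lipschitz. If $\Lip(g\circ\Pi_L\circ h)\le M$ for every flat $L$, then $\Lip(g\circ\Pi_K\circ h)\le M$ for every $K\in\cC_W$.
\end{lemma}

For necessity, we need to realize a prescribed list of sets by one regular constraint map.

\begin{lemma}\label{lem:interp}
Let $(e_j)$ be a finite or countable family in $\R^m$ whose mutual distances have a positive lower bound. Let $c:\R^m\to\R^n$ be Lipschitz, let $r>0$, and let $v_j\in W$ with $|v_j|\in\{0,1\}$. Then there is a regular $\cS:\R^m\to\cC_W$ such that, for all $j$ and $y$,
\begin{equation}\label{eq:interp}
\Pi_{\cS(e_j)}(y)=c(e_j)+E(y-c(e_j))+\sat_r\big(\ip{v_j}{y-c(e_j)}\big)v_j .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:technical}. We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:f}, the following statements are equivalent.
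\begin{enumerate}[(i)]
\item $\rho_W(f_c)<1$.
\item There are $M\ge1$, $\lambda\in(0,1)$ and a metric $V$ on $\R^n$, with $|\delta x|\le V(x_1,x_2)\le M|\delta x|$, such that every $\cS:\R^m\to\cC_W$ that is admissible on a set $X$ satisfies
\begin{equation}\label{eq:Lyap}
V\big(F_\cS(x_1,e_1),F_\cS(x_2,e_2)\big)\le\lambda V(x_1,x_2)+M(\sigma+\alpha_\cS)(|\delta e|)
\end{equation}
for all $x_1,x_2\in X$ and all $e_1,e_2$.
\item There are $M\ge1$ and $\lambda\in(0,1)$ such that, for every regular $\cS:\R^m\to\cC_W$, any two solutions of \eqref{eq:proj} with the same bounded input satisfy $|\delta x(j)|\le M\lambda^j|\delta\xi|$ for all $j\ge0$.
\end{enumerate}
If they hold, every $\lambda\in(\rho_W(f_c),1)$ can be used in (ii) and (iii), and no $\lambda<\rho_W(f_c)$ can. Moreover, \eqref{eq:proj} is then $\delta$ISS on $X$ whenever $\cS$ is admissible on $X$, with
\begin{equation}\label{eq:estimate}
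|\delta x(j)|\le M\lambda^j|\delta\xi|+\frac{M}{1-\lambda}(\sigma+\alpha_\cS)(\|\delta e\|_\infty).
\end{equation}
\end{thm}

\begin{proof}
\proofstep{(i) $\implies$ (ii):}
We first show that every chain of length $N$ satisfies $\Lip(\Phi)\le\Lambda_N$. Suppose that this holds for all chains in which $K_i,\dots,K_N$ are flat, as it does for $i=1$. Take a chain in which $K_{i+1},\dots,K_N$ are flat, and write it as $g\circ\Pi_{K_i}\circ h$. Lemma~\ref{lem:flat} gives the same bound for this chain. The claim follows by induction on $i$.

Fix $\lambda\in(\rho_W(f_c),1)$, so that $M:=\sup_{N\ge0}\lambda^{-N}\Lambda_N$ is finite. In analogy with the norm of Rota and Strang \cite{RS}, define
\[
V(x_1,x_2):=\sup\big\{\lambda^{-N}|\Phi(x_1)-\Phi(x_2)|:\ N\ge0,\ \Phi\text{ a chain of length }N\big\}.
\]
This is a supremum of pseudometrics with $|\delta x|\le V\le M|\delta x|$, so it is a metric. If $\Phi$ is a chain of length $N$, then $\Phi\circ F_\cS(\cdot,e_1)$ is a chain of length $N+1$. Hence
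\[
V\big(F_\cS(x_1,e_1),F_\cS(x_2,e_1)\big)\le\lambda V(x_1,x_2).
\]
Inserting the point $\Pi_{\cS(e_1)}(f_c(x_2,e_2))$, and using nonexpansiveness and \eqref{eq:adm}, we also get
\[
V\big(F_\cS(x_2,e_1),F_\cS(x_2,e_2)\big)\le M|F_\cS(x_2,e_1)-F_\cS(x_2,e_2)|\le M(\sigma+\alpha_\cS)(|\delta e|).
\]
The triangle inequality for $V$ gives \eqref{eq:Lyap}.

\proofstep{(ii) $\implies$ (iii):}
Iterating \eqref{eq:Lyap} gives \eqref{eq:estimate}. For a regular $\cS$, take $X=\R^n$ and $\delta e=0$.

\proofstep{(iii) $\implies$ (i):}
Fix $\xi_1,\xi_2$ and a flat chain \eqref{eq:chain} with $K_j=z_j+\im(E+v_jv_j^\top)$. Suppose first that $e_1,\dots,e_N$ are distinct. Choose a Lipschitz $c$ with $c(e_j)=z_j$. Apply Lemma~\ref{lem:interp} with $r$ so large that \eqref{eq:interp} does not saturate at any of the $2N$ points that are projected when $\Phi$ is evaluated at $\xi_1$ and $\xi_2$. Then $\Phi(\xi_1)$ and $\Phi(\xi_2)$ are the values at time $N$ of two solutions of \eqref{eq:proj} with the same input, so
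\[
|\Phi(\xi_1)-\Phi(\xi_2)|\le M\lambda^N|\delta\xi|.
\]
The left-hand side is continuous in $(e_1,\dots,e_N)$, so the inequality also holds when some $e_j$ coincide. Therefore $\Lambda_N\le M\lambda^N$ for all $N$, and $\rho_W(f_c)\le\lambda<1$.
\end{proof}

\begin{remark}
If $\ell\in(0,1)$, the construction above works with $\lambda=\ell$ and gives $M=1$ and $V(x_1,x_2)=|\delta x|$. Then \eqref{eq:Lyap}, with $W=\R^n$, is the inequality of \cite[Theorem 4.2]{BEH}.
\end{remark}

\begin{example}[Scalar controllers]
Let $n=1$ and $W=\R$. A flat set is either $\R$ or a point, so a flat chain is either a composition of nominal maps or a constant. Hence every scalar controller that satisfies Assumption~\ref{ass:f} and is exponentially incrementally stable, uniformly in the input, is $\delta$ISS after any admissible projection.

For instance, let $q>1$, $\varphi(s):=q\min\{1,\max\{0,s-q\}\}$ and $f_c(x,e):=\varphi(x)-|e|$. Since $f_c\le q$ and $\varphi=0$ on $(-\infty,q]$, we have $\Lambda_2=0$. Yet the Lipschitz constant of $f_c$ in $x$ is $q$ for every $P$, so \cite[Theorem 4.2]{BEH} does not apply for any projection metric.

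The situation is different in the plane. The map $f_c(x,e):=(\varphi(x^{(1)}),\varphi(x^{(2)}))$, with $x=(x^{(1)},x^{(2)})$, also forgets its initial state in two steps. Near $\bar x:=(q+\frac12,q+\frac12)$ it is affine with Jacobian $qI$. Given any $P$, let $v\ne0$ be $P$-orthogonal to $\bar x-f_c(\bar x,e)$, and project on the fixed line $\bar x+\R v$. For small $s$, the projected dynamics map $\bar x+sv$ to $\bar x+qsv$. Thus $\rho_{\R^2}(f_c)\ge q$ for every projection metric.
\end{example}

\subsection{Linear controllers}

Let $f_c(x,e)=Ax+Be$. The side condition in \eqref{eq:jac} can always be met by taking $x_j=f_c(x_{j-1},e_j)$, so the projected rate equals
\[
\rho_W(A):=\mathrm{jsr}\{DA:\ D\in\cD_W\}.
\]
In this case one constraint suffices to destroy stability, even at the critical value $\rho_W(A)=1$.

\begin{thm}\label{thm:linear}
Let $f_c(x,e)=Ax+Be$.
\begin{enumerate}[(i)]
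\item If $\rho_W(A)<1$, then \eqref{eq:proj} is $\delta$ISS on $X$ for every $\cS:\R^m\to\cC_W$ that is admissible on $X$.
\item If $\rho_W(A)\ge1$, then there is a regular $\cS:\R^m\to\cC_W$ for which \eqref{eq:proj} is not $\delta$UGAS.
\item If $\rho_W(A)>1$, then there are a polyhedron $K\in\cC_W$, a Lipschitz map $s$ and a periodic input for which \eqref{eq:proj}, with $\cS(e)=K+s(e)$, has a periodic solution that is not asymptotically stable. If $B$ has full row rank, one can take $s=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Item (i) follows from Theorem~\ref{thm:main}. If $A$ is not Schur stable, then (ii) and (iii) hold with $\cS\equiv\R^n$ and zero input. We therefore assume that $A$ is Schur stable, and fix a unit vector $\iota\in\R^m$.

\proofstep{Proof of (ii):}
There is a sequence $D_j=E+v_jv_j^\top$ in $\cD_W$ such that
\begin{equation}\label{eq:bad}
\|D_NA\cdots D_1A\|\ge1\quad\text{for all }N\ge1.
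\end{equation}
Otherwise the open sets $\{\|D_NA\cdots D_1A\|<q\}$, with $N\ge1$ and $q\in(0,1)$, would cover the compact space of sequences in $\cD_W$. A finite subcover would give $N_0$ and $q<1$ such that every sequence has an initial block of length at most $N_0$ with product of norm at most $q$. Cutting long products into such blocks would give $\rho_W(A)\le q^{1/N_0}<1$.

Set $e_j:=j\iota$, $c_0:=0$ and $c_j:=Ac_{j-1}+Be_j$. The increments $c_j-c_{j-1}=\sum_{i=0}^{j-1}A^iB\iota$ are bounded. Piecewise-linear interpolation in $\ip{\iota}{e}$ therefore gives a Lipschitz map $c$ with $c(e_j)=c_j$. Let $\cS$ be given by Lemma~\ref{lem:interp} with $r=1$. Under the input $(e_j)$, the solution from the origin is $(c_j)$, and the deviation $d_j$ of any other solution from it obeys
\[
d_j=EAd_{j-1}+\sat_1\big(\ip{v_j}{Ad_{j-1}}\big)v_j .
\]
Suppose that the system is $\delta$UGAS. Each finite part of $(e_j)$ extends to a bounded input, so $|d_j|\le\beta(|d_0|,j)$ for all $j$. Choose $\varepsilon>0$ with $\|A\|\beta(\varepsilon,0)\le1$. If $|d_0|=\varepsilon$, saturation never occurs and $d_N=D_NA\cdots D_1Ad_0$. Maximizing over $d_0$ and using \eqref{eq:bad} gives $\varepsilon\le\beta(\varepsilon,N)$ for all $N$, a contradiction.

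\proofstep{Proof of (iii):}
By Proposition~\ref{prop:known}(i), some product $D_NA\cdots D_1A$, with $D_j=E+v_jv_j^\top$, has spectral radius greater than one. Define
\[
K:=W^\perp+\sum_{i=1}^N[-1,1]v_i .
\]
For each $j$, choose $\nu_j\in W$ orthogonal to $v_j$, with $\ip{\nu_j}{v_i}\ne0$ whenever $v_i\notin\R v_j$. This is possible because a real vector space is not a finite union of proper subspaces. Put $p_j:=\sum_i\operatorname{sign}(\ip{\nu_j}{v_i})v_i$, where $\operatorname{sign}(0)=0$. For all small $d$,
\begin{equation}\label{eq:face}
\Pi_K(p_j+\nu_j+d)=p_j+D_jd .
\end{equation}
Indeed, $p_j+D_jd\in K$. The residual $\nu:=\nu_j+(I-D_j)d$ lies in $W$, is orthogonal to $v_j$, and $\ip{\nu}{v_i}$ has the sign of $\ip{\nu_j}{v_i}$ for each $i$. Thus $\max_{z\in K}\ip{\nu}{z}=\sum_i|\ip{\nu}{v_i}|=\ip{\nu}{p_j+D_jd}$, and \eqref{eq:VI} applies.

Let $e_j:=j\iota$ for $1\le j\le N$, and extend all sequences $N$-periodically. Since $A$ is Schur stable, the recursion $x_j=Ax_{j-1}+Be_j-\nu_j$ has an $N$-periodic solution. Choose a Lipschitz $s$ with $s(e_j)=x_j-p_j$. If $B$ has full row rank, take instead $s=0$, $x_j=p_j$, and $e_j$ such that $Be_j=p_j+\nu_j-Ap_{j-1}$. In both cases, \eqref{eq:face} gives $F_\cS(x_{j-1}+d,e_j)=x_j+D_jAd$ for small $d$. Hence $(x_j)$ is a periodic solution, and near $x_0$ the period map is affine with matrix $D_NA\cdots D_1A$. The solution is therefore unstable.
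\end{proof}

In case (iii), the controller also fails to be convergent in the sense of \cite[Definition 2.7]{BEH}, which requires the solution that is bounded on $\mathbb Z$ to be unique and asymptotically stable. For a single linear output, $W$ is a line and $\cD_W=\{E,I\}$, so the test involves only two matrices.

\begin{corollary}
Let $f_c(x,e)=Ax+Be$ and $h_c(x)=Cx$, where $C$ is a nonzero row vector. Then \eqref{eq:proj} is $\delta$ISS on $\R^n$ for every regular constraint on $(e,u)$ if and only if
\[
\mathrm{jsr}\Big\{A,\ \Big(I-\frac{C^\top C}{CC^\top}\Big)A\Big\}<1 .
\]
\end{corollary}

\subsection{Accuracy of quadratic Lyapunov functions}

We now take $W=\R^n$ and write $\rho(A):=\rho_{\R^n}(A)$. The projectors in $\cD_W$ have rank at most one, and \eqref{eq:jac} becomes
\begin{equation}\label{eq:product}
\Lambda_N=\max_{|v_0|=\dots=|v_N|=1}\ \prod_{j=1}^N|\ip{v_j}{Av_{j-1}}| .
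\end{equation}
Call $\lambda>0$ a \emph{quadratic rate} of $A$ if there is $Q\succ0$ such that
\[
\|\Pi_K(Ax_1)-\Pi_K(Ax_2)\|_Q\le\lambda\|\delta x\|_Q
\]
for all $x_1,x_2$ and all nonempty closed convex $K$. The next proposition combines the S-lemma argument of \cite[Theorem 4]{Shima} with Ando's theorem. It serves only as the benchmark for our comparison, and its proof is included in Appendix~\ref{app:technical} for completeness.

\begin{prop}\label{prop:quad}
The infimum of the quadratic rates of $A$ is $\omega(A)$.
\end{prop}

Thus \cite[Theorem 4.2]{BEH} applies when $\|A\|<1$, and a common quadratic Lyapunov function exists exactly when $\omega(A)<1$. The true threshold is $\rho(A)<1$, and Section~\ref{subsec:noquad} shows that it differs from both. The following theorem, proved in Appendix~\ref{app:ratio}, bounds the two gaps independently of the dimension.

\begin{thm}\label{thm:ratio}
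For every $n$ and every $A\in\R^{n\times n}$,
\[
\tfrac89\,\omega(A)\le\rho(A)\le\omega(A),\qquad \tfrac12\|A\|\le\rho(A)\le\|A\|.
\]
The constant $\frac12$ is attained for $n=2$.
\end{thm}

\section{Optimal gain and small-gain approach}
\label{sec:gain}

\subsection{The optimal incremental gain}

In \eqref{eq:Lyap}, as in \cite{BEH}, the effect of moving the point and the effect of moving the set are added. For regular constraints, it is their squares that add. Lipschitz dependence of the projection on the set alone was studied by Balashov \cite{Balashov} using the Pli\'s metric, which compares faces with a common normal. The proof below uses a comparison of the same kind.

\begin{lemma}\label{lem:pyth}
Let $K_1,K_2\subset\R^n$ be nonempty, closed and convex, with $|\Pi_{K_1}(y)-\Pi_{K_2}(y)|\le\varepsilon$ for all $y\in\R^n$. Then, for all $y_1,y_2$,
\[
|\Pi_{K_1}(y_1)-\Pi_{K_2}(y_2)|\le\sqrt{|\delta y|^2+\varepsilon^2}.
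\]
If $n=1$, the right-hand side can be replaced by $\max\{|\delta y|,\varepsilon\}$.
\end{lemma}

\begin{proof}
Put $x_i:=\Pi_{K_i}(y_i)$ and $\nu_i:=y_i-x_i$. For $t>0$, \eqref{eq:VI} gives $\Pi_{K_2}(x_2+t\nu_2)=x_2$. Hence $z_t:=\Pi_{K_1}(x_2+t\nu_2)$ satisfies
\[
|z_t-x_2|\le\varepsilon,\qquad \ip{x_2+t\nu_2-z_t}{x_1-z_t}\le0 .
\]
Divide the second inequality by $t$, and let $t\to\infty$ along a sequence for which $z_t$ converges to some $z\in K_1$. This gives $\ip{\nu_2}{x_1-z}\le0$, while \eqref{eq:VI} gives $\ip{\nu_1}{x_1-z}\ge0$. With $s:=z-x_2$, we obtain
\begin{equation}\label{eq:between}
\ip{\delta\nu}{\delta x-s}\ge0,\qquad \delta\nu=\delta y-\delta x,\qquad |s|\le\varepsilon .
\end{equation}
Therefore
\[
|\delta y|^2=|\delta x|^2+2\ip{\delta\nu}{\delta x}+|\delta\nu|^2\ge|\delta x|^2+2\ip{\delta\nu}{s}+|\delta\nu|^2\ge|\delta x|^2-\varepsilon^2 .
\]
For $n=1$, \eqref{eq:between} says that $\delta x$ lies between $\delta y$ and $s$.
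\end{proof}

\begin{thm}\label{thm:gain}
Let $\alpha\in[0,1)$ and $b,k\ge0$. Suppose that $\cS$ is $k$-regular and that
\begin{equation}\label{eq:contr}
|f_c(x_1,e_1)-f_c(x_2,e_2)|\le\alpha|\delta x|+b|\delta e|
\end{equation}
for all $x_1,x_2,e_1,e_2$. Then any two solutions of \eqref{eq:proj} with bounded inputs satisfy $|\delta x(j)|\le\alpha^j|\delta\xi|+\gamma_*\|\delta e\|_\infty$ for all $j\ge0$, where
\[
\gamma_*:=\begin{cases}
\dfrac{\alpha b+\sqrt{b^2+(1-\alpha^2)k^2}}{1-\alpha^2},&n\ge2,\\[10pt]
\max\Big\{\dfrac b{1-\alpha},\,k\Big\},&n=1 .
\end{cases}
\]
For all $n,\alpha,b,k$, there are a linear $f_c$ and a translation $\cS$, with $W=\R^n$ and scalar input, that satisfy these hypotheses and for which every $\delta$ISS gain obeys $\gamma(s)\ge\gamma_*s$ for all $s\ge0$.
\end{thm}

\begin{proof}
\proofstep{The estimate:}
Let $\Delta:=\|\delta e\|_\infty$. By Lemma~\ref{lem:pyth}, $|\delta x(j)|\le\psi(|\delta x(j-1)|)$, where
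\[
\psi(r):=\sqrt{(\alpha r+b\Delta)^2+k^2\Delta^2}\ \text{ if }n\ge2,\qquad \psi(r):=\max\{\alpha r+b\Delta,\,k\Delta\}\ \text{ if }n=1 .
\]
On $[0,\infty)$, the function $\psi$ is nondecreasing and $\alpha$-Lipschitz. It has the fixed point $\gamma_*\Delta$. For $n\ge2$, this is the identity $\gamma_*^2=(\alpha\gamma_*+b)^2+k^2$. Hence $\psi(\gamma_*\Delta+r)\le\gamma_*\Delta+\alpha r$ for $r\ge0$, and the estimate follows by induction on $j$.

\proofstep{Optimality:}
Let $n\ge2$, and let $\iota_1,\iota_2$ be the first two coordinate vectors. The vector $\bar x:=(\alpha\gamma_*+b)\iota_1+k\iota_2$ has length $\gamma_*$, so $O\bar x=\gamma_*\iota_1$ for some orthogonal matrix $O$. Take
\[
f_c(x,e):=\alpha Ox+be\,\iota_1,\qquad \cS(e):=\iota_2^\perp+ke\,\iota_2 .
\]
The hypotheses hold, and $s\bar x$ is an equilibrium of \eqref{eq:proj} under the constant input $s$. Comparing it with the zero solution in \eqref{eq:dISS}, and letting $j\to\infty$, gives $\gamma(s)\ge\gamma_*s$. For $n=1$, take $f_c(x,e)=\alpha x+be$. The constraints $\cS\equiv\R$ and $\cS(e)=\{ke\}$ give the equilibria $bs/(1-\alpha)$ and $ks$, and we choose the one with the larger value.
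\end{proof}

In all cases $\gamma_*\le b/(1-\alpha)+k/\sqrt{1-\alpha^2}$. As $\alpha\to1$, which is the regime of fast sampling, the contribution of the constraint is therefore of order at most $(1-\alpha)^{-1/2}$, instead of $(1-\alpha)^{-1}$. For $\alpha=0.99$, $b=0.01$ and $k=1$, the gain from \cite{BEH} is $101$, whereas $\gamma_*<7.61$. The scalar formula can be viewed as a discrete-time counterpart of the gain estimate for HIGS in \cite{Eijnden}.

\subsection{Small-gain condition}

Consider a plant $x_p=f_p(x_p^-,u^-,w^-)$, $e=h_p(x_p)$, with disturbance $w$, in feedback with \eqref{eq:proj}. As in \cite[Assumption 3.7]{BEH}, let $f_p,f_c$ be continuous, let $h_p,h_c$ be globally Lipschitz, and let all four maps vanish at zero. Suppose that the plant is $\delta$ISS on its whole state space with respect to $(u,w)$, and that
\[
|\delta e(j)|\le\beta_p(|\delta\xi_p|,j)+\gamma_p\|\delta u\|_\infty+\gamma_w(\|\delta w\|_\infty)
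\]
for some $\beta_p\in\mathcal{KL}$, $\gamma_p>0$ and $\gamma_w\in\cK_\infty$. The small-gain theorem \cite[Theorem 4.4 and Remark 4.5]{BEH}, an incremental version of \cite{JTP}, then gives the following: if the controller is $\delta$ISS on $\R^n$ with gain $s\mapsto\gamma_cs$, and $\gamma_p\Lip(h_c)\gamma_c<1$, then the closed loop is $\delta$ISS with respect to $w$. Theorems~\ref{thm:main} and~\ref{thm:gain} supply two values of $\gamma_c$.

\begin{corollary}\label{cor:sg}
In this setting, let $b,k>0$ and let $\cS:\R^m\to\cC_W$ be $k$-regular. The closed loop is $\delta$ISS in each of the following cases.
\begin{enumerate}[(i)]
\item Assumption~\ref{ass:f} holds with $\sigma(s)=bs$, $\rho_W(f_c)<1$, and $\gamma_p\Lip(h_c)M(b+k)<1-\lambda$, with $M,\lambda$ as in Theorem~\ref{thm:main}(ii).
\item Inequality \eqref{eq:contr} holds with $\alpha<1$, and $\gamma_p\Lip(h_c)\gamma_*<1$.
\end{enumerate}
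\end{corollary}

\section{Numerical examples}
\label{sec:examples}

\subsection{A controller without a common quadratic Lyapunov function}
\label{subsec:noquad}

Suppose that the projection is prescribed to be Euclidean, let $W=\R^2$, and take
\[
A:=\frac4{25}\begin{bmatrix}3&-2\\8&3\end{bmatrix},\qquad Q:=\operatorname{diag}\big(\tfrac85,\tfrac25\big),\qquad Y:=2I-Q .
\]
The first column of $A$ shows that $\|A\|>1.36$. For $z=(1,\exp(it))/\sqrt2$ with $\cos t=9/16$, the number $z^*Az=\frac2{25}(6+6\cos t-10i\sin t)$ has modulus one, so $\omega(A)\ge1$. Hence \cite[Theorem 4.2]{BEH} does not apply in this metric, and by Proposition~\ref{prop:quad} there is no quadratic rate below one.

Nevertheless, $\rho(A)<1$. A direct computation gives $A^\top Y^{-1}A=Q$, so $|\ip{v'}{Av}|\le\|v'\|_Y\|v\|_Q$. For unit vectors $v,v'$, it follows that
\[
\kappa(v,v'):=|\ip{v'}{Av}|\,\frac{\|v'\|_Q}{\|v\|_Q}\le\|v'\|_Y\|v'\|_Q\le\tfrac12\big(\|v'\|_Y^2+\|v'\|_Q^2\big)=1 .
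\]
Equality requires $\|v'\|_Q=1$, that is, $v'=(\pm1,\pm1)/\sqrt2$. If $\kappa(v_0,v_1)\kappa(v_1,v_2)=1$, then $v_1$ and $v_2$ both have this form and $|\ip{v_2}{Av_1}|=1$. For such vectors, however, $|\ip{v_2}{Av_1}|\in\{0,\frac45,\frac{24}{25}\}$. By compactness, there is $q\in(0,1)$ with $\kappa(v_0,v_1)\kappa(v_1,v_2)\le q$ for all unit vectors. The $Q$-norms telescope in \eqref{eq:product}, which gives $\Lambda_{2N}\le2q^N$ and $\rho(A)\le\sqrt q<1$. By Theorem~\ref{thm:linear}, the projected controller is $\delta$ISS for every $B$ and every admissible constraint.

\subsection{A first-order projection element with a nonlinear plant}

The first-order projection element of \cite{BEH} has $u=x\in\R$ and $f_c(x,e)=ax+be$ with $b>0$, and $\cS(e)$ is the interval with endpoints $k_1e$ and $k_2e$. Since $\Pi_{\cS(e)}(y)$ is the median of $y$, $k_1e$ and $k_2e$, the map $\cS$ is $k$-regular with $k=\max\{|k_1|,|k_2|\}$. For $|a|<1$, Theorem~\ref{thm:gain} gives the gain $\max\{b/(1-|a|),k\}$.

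For the nonlinear plant in \cite[Section 6.1]{BEH}, one has $1/\gamma_p\approx2.891$, and the parameters used there are $a=0.8$, $b=0.15$ and $k_1=0$. The condition of \cite{BEH} reads $(0.15+k_2)/0.2<1/\gamma_p$, which requires $k_2<0.43$. Corollary~\ref{cor:sg}(ii) asks only for $\max\{0.75,k_2\}<1/\gamma_p$, and so certifies $\delta$ISS of the same loop for all $0<k_2\le2.89$.

\section{Conclusions}

For globally Lipschitz controllers that are uniformly continuous in the input, the worst-case incremental rate over convex constraints is determined by lines and points. This replaces the contraction hypothesis of \cite{BEH} by a condition that is exact for uniform exponential stability and, for linear controllers, exact for $\delta$ISS under all regular constraints. For linear controllers with constraints on the whole state, quadratic Lyapunov functions are not exact, but they lose a factor of at most $9/8$. For contractive controllers with Lipschitz input dependence and regular constraints, the worst-case gain has a closed form. We leave open the best constant in place of $9/8$, and the worst-case gain when $\rho_W(f_c)<1\le\ell$.

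\begin{thebibliography}{99}\small

\bibitem{Deenen} D.~A. Deenen, B.~Sharif, S.~van den Eijnden, H.~Nijmeijer, M.~Heemels and M.~Heertjes. Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems. \emph{Automatica}, 133:109830, 2021.

\bibitem{Sharif} B.~Sharif, D.~W.~T. Alferink, M.~F. Heertjes, H.~Nijmeijer and W.~P.~M.~H. Heemels. Analysis of sampled-data hybrid integrator-gain systems: A discrete-time approach. \emph{Automatica}, 2024.

\bibitem{Angeli} D.~Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47(3):410--421, 2002.

\bibitem{Tran} D.~N. Tran, B.~S. R\"uffer and C.~M. Kellett. Convergence properties for discrete-time nonlinear systems. \emph{IEEE Trans. Automat. Control}, 64(8), 2019.

\bibitem{Heemels} W.~P.~M.~H. Heemels, M.~K. Camlibel and M.~F. Heertjes. Oblique projected dynamical systems and incremental stability under state constraints. \emph{IEEE Control Syst. Lett.}, 4(4), 2020.

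\bibitem{Singh} S.~Singh, S.~Fueyo and G.~Weiss. Projected incrementally scattering passive systems on closed convex sets. arXiv:2607.08301, 2026.

\bibitem{Eijnden} S.~J.~A.~M. van den Eijnden, M.~F. Heertjes, H.~Nijmeijer and W.~P.~M.~H. Heemels. A small-gain approach to incremental input-to-state stability analysis of hybrid integrator-gain systems. \emph{IEEE Control Syst. Lett.}, 7, 2023.

\bibitem{BEH} R.~Bertollo, S.~J.~A.~M. van den Eijnden and W.~P.~M.~H. Heemels. Incremental stability and convergence properties of discrete-time projected control systems. arXiv:2609.20955, 2026.

\bibitem{Gilmore} M.~E. Gilmore, C.~Guiver and H.~Logemann. Semi-global incremental input-to-state stability of discrete-time Lur'e systems. \emph{Systems Control Lett.}, 136:104593, 2020.

\bibitem{Shima} R.~Shima, A.~Davydov and F.~Bullo. Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities. arXiv:2503.20177, 2025.

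\bibitem{Molchanov} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems Control Lett.}, 13:59--64, 1989.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. \emph{SIAM J. Math. Data Sci.}, 2(2):529--557, 2020.

\bibitem{AndoShih} T.~Ando and M.-H. Shih. Simultaneous contractibility. \emph{SIAM J. Matrix Anal. Appl.}, 19(2):487--498, 1998.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{RS} G.-C. Rota and G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.}, 22:379--381, 1960.

\bibitem{BW} M.~A. Berger and Y.~Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166:21--27, 1992.

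\bibitem{Ando} T.~Ando. Structure of operators with numerical radius one. \emph{Acta Sci. Math. (Szeged)}, 34:11--15, 1973.

\bibitem{PT} I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Rev.}, 49(3):371--418, 2007.

\bibitem{Balashov} M.~V. Balashov. The Pli\'s metric and Lipschitz stability of minimization problems. \emph{Sb. Math.}, 210(7):911--927, 2019.

\bibitem{JTP} Z.-P. Jiang, A.~R. Teel and L.~Praly. Small-gain theorem for ISS systems and applications. \emph{Math. Control Signals Systems}, 7:95--120, 1994.

\end{thebibliography}

\appendix

\section{Proofs of auxiliary results}
\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\zeta(s)$ be a straight line in $\R^n$ traversed at unit speed, and put $y(s):=h(\zeta(s))$ and $x(s):=\Pi_K(y(s))$. The curves $y$, $x$ and $g\circ x$ are Lipschitz, hence differentiable almost everywhere. It suffices to show that $|(g\circ x)'(s)|\le M$ at each $s$ where all three are differentiable. Fix such an $s$, and write $x,y,x',y'$ for the values and derivatives there.

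\proofstep{The derivative of the projection:}
We have
\begin{equation}\label{eq:three}
Ex=Ey,\qquad Ex'=Ey',\qquad \ip{y-x}{x'}=0,\qquad |x'|^2\le\ip{x'}{y'} .
\end{equation}
The first two relations hold because $K\in\cC_W$. The third holds because, by \eqref{eq:VI}, the function $r\mapsto\ip{y-x}{x(r)}$ has a maximum at $r=s$. The fourth follows from \eqref{eq:firm}.

Let $p:=(I-E)x'\in W$. By \eqref{eq:three}, $\ip{y-x}{p}=0$ and $|p|^2\le\ip{p}{y'}$. If $p=0$, set $v:=0$ and $t:=0$. Otherwise set $v:=p/|p|$ and $t:=|p|/\ip{v}{y'}\in(0,1]$. In both cases, $D:=E+vv^\top\in\cD_W$ satisfies
\[
D(y-x)=0,\qquad x'=tDy'+(1-t)Ey' .
\]

\proofstep{Two flat sets:}
For $\varepsilon>0$, put $z:=x+\varepsilon tDy'$, $L_1:=x+\im D$ and $L_2:=z+\im E$. Both sets are flat, and $Ez=Ey+\varepsilon tEy'$. As $\varepsilon\to0$,
\begin{align*}
\Pi_{L_1}(y(s))&=x,\\
\Pi_{L_1}(y(s+\varepsilon t))&=x+D\big(y(s+\varepsilon t)-x\big)=z+o(\varepsilon),\\
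\Pi_{L_2}(y(s+\varepsilon t))&=z+E\big(y(s+\varepsilon t)-z\big)=z+o(\varepsilon),\\
\Pi_{L_2}(y(s+\varepsilon))&=z+\varepsilon(1-t)Ey'+o(\varepsilon)=x(s+\varepsilon)+o(\varepsilon).
\end{align*}
Apply the hypothesis with $L_1$ on $[s,s+\varepsilon t]$, and with $L_2$ on $[s+\varepsilon t,s+\varepsilon]$. Since $g$ is Lipschitz,
\[
|g(x(s+\varepsilon))-g(x(s))|\le M\varepsilon t+M\varepsilon(1-t)+o(\varepsilon).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let the mutual distances be at least $2d>0$, and put $r_j(e):=r\max\{0,1-|e-e_j|/d\}$. At each $e$, at most one $r_j(e)$ is nonzero. Define
\[
\cS(e):=c(e)+W^\perp+\sum_j[-r_j(e),r_j(e)]\,v_j\ \in\ \cC_W .
\]
Since each $v_j$ is orthogonal to $W^\perp$,
\[
\Pi_{\cS(e)}(y)=c(e)+E(y-c(e))+\sum_j\sat_{r_j(e)}\big(\ip{v_j}{y-c(e)}\big)v_j ,
\]
which gives \eqref{eq:interp}. Each term of the sum is Lipschitz in $e$ with constant $\Lip(c)+r/d$, independently of $y$ and $j$. When two values of $e$ are compared, at most two terms contribute. Hence $\cS$ is $k$-regular with $k=3\Lip(c)+2r/d$.
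\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
We may assume that $A\ne0$.

\proofstep{Every $\lambda>\omega(A)$ is a quadratic rate:}
With $Z$ from Proposition~\ref{prop:known}(ii), set $Q:=I-\omega(A)Z/\lambda$ and $Y:=2I-Q$. Both matrices are positive definite, and $\left[\begin{smallmatrix}\lambda Y&A\\A^\top&\lambda Q\end{smallmatrix}\right]\succeq0$. Hence $\ip{d}{Ax}\le\lambda\|d\|_Y\|x\|_Q$ for all $d,x$. For $d:=\Pi_K(Ax_1)-\Pi_K(Ax_2)$, \eqref{eq:firm} gives
\[
\|d\|_Y\|d\|_Q\le\tfrac12\big(\|d\|_Y^2+\|d\|_Q^2\big)=|d|^2\le\ip{d}{A\delta x}\le\lambda\|d\|_Y\|\delta x\|_Q ,
\]
so $\|d\|_Q\le\lambda\|\delta x\|_Q$.

\proofstep{Every quadratic rate $\lambda$ is at least $\omega(A)$:}
If $\ip{d}{Ax-d}\ge0$ and $d\ne0$, then $d=t\,\Pi_{\R d}(Ax)$ for some $t\in(0,1]$, so $\|d\|_Q\le\lambda\|x\|_Q$. The form $\ip{d}{Ax-d}$ is positive at $d=Ax/2\ne0$. By the S-lemma, there is $\tau\ge0$ with
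\[
\lambda^2\|x\|_Q^2-\|d\|_Q^2\ge\tau\ip{d}{Ax-d}\quad\text{for all }x,d\in\R^n .
\]
Taking $x=0$ shows that $\tau>0$. Given a unit vector $z\in\mathbb C^n$ and $\theta\in\R$, apply this inequality to the real and to the imaginary parts of $(x,d)=(z,\lambda\exp(i\theta)z)$, and add. The left-hand sides cancel, leaving $\operatorname{Re}(\exp(-i\theta)z^*Az)\le\lambda$. Hence $\omega(A)\le\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ratio}}
\label{app:ratio}

Every quadratic rate is an upper bound for $\rho(A)$, so Proposition~\ref{prop:quad} gives $\rho(A)\le\omega(A)\le\|A\|$. For the lower bounds, we evaluate \eqref{eq:product} on constant, alternating and rotating sequences. Write $\rho:=\rho(A)$ and $A=A_s+A_a$, with $A_s$ symmetric and $A_a$ antisymmetric.

\proofstep{Constant and alternating sequences:}
Constant sequences give $\rho\ge\|A_s\|$. If $A_a\ne0$, choose a unit vector $v$ with $|A_av|=\|A_a\|$ and put $v':=A_av/\|A_a\|$. Then $v,v'$ are orthonormal. Rotating this pair in its plane leaves $\ip{v'}{A_av}$ unchanged, while a quarter turn reverses the sign of $\ip{v'}{A_sv}$. We may therefore assume that $\ip{v'}{A_sv}=0$, so that $|\ip{v'}{Av}|=|\ip{v}{Av'}|=\|A_a\|$. Alternating $v$ and $v'$ in \eqref{eq:product}, we conclude that
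\begin{equation}\label{eq:parts}
\rho\ge\max\{\|A_s\|,\|A_a\|\}\ge\tfrac12\|A\| .
\end{equation}
Equality holds for $A=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$, since $\omega(A)=1$ for this matrix.

\proofstep{A maximizing vector:}
It remains to prove $\rho\ge\frac89\omega(A)$. We may assume that $A\ne0$, and scale so that $\omega(A)=1$. Suppose, for a contradiction, that $\rho<8/9$. Take a unit vector $z\in\mathbb C^n$ with $z^*Az=\exp(i\theta)$. Replacing $A$ by $-A$ if necessary, assume that $c:=\cos\theta\ge0$. The Hermitian part of $\exp(-i\theta)A$ has largest eigenvalue one, attained at $z$, so
\begin{equation}\label{eq:eig}
cA_sz-i\sin\theta\,A_az=z .
\end{equation}
Multiply $z$ by a phase so that $\eta:=z^\top z\in[0,1]$, and write $z=p+iq$ with $p,q$ real. Then $|p|^2=(1+\eta)/2$ and $|q|^2=(1-\eta)/2$. The imaginary part of $z^*Az$ is $\sin\theta=2p^\top A_aq$. By \eqref{eq:parts},
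\begin{equation}\label{eq:one}
1-c^2\le(1-\eta^2)\rho^2 .
\end{equation}
In particular, $c^2>17/81>1/5$. Multiplying \eqref{eq:eig} by $z^\top$ gives
\[
z^\top Az=z^\top A_sz=\eta/c=:\mu\ge0 .
\]
The real part of \eqref{eq:eig} is $cA_sp+\sin\theta\,A_aq=p$. Multiplying it by $p^\top$ gives $c\,p^\top A_sp=(1+\eta-\sin^2\theta)/2$, that is, $p^\top A_sp=(\mu+c)/2$. By \eqref{eq:parts} again,
\begin{equation}\label{eq:two}
\mu+c\le(1+\mu c)\rho .
\end{equation}

We claim that $\mu<2/3$. Suppose that $\mu\ge2/3$. Then \eqref{eq:two} gives $\frac23(1-\frac89c)\le\mu(1-\frac89c)<\frac89-c$, so $c<6/11$. On the other hand, \eqref{eq:one} and $\eta=\mu c$ give $1-c^2<\frac{64}{81}(1-\frac49c^2)$, so $c^2>153/473>36/121$. These bounds are incompatible, which proves the claim.

\proofstep{Rotating sequences:}
Let $x(t):=\operatorname{Re}(\exp(it)z)$. From the values of $z^\top z$, $z^\top Az$ and $z^*Az$,
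\[
|x(t)|^2=\tfrac12(1+\eta\cos2t),\qquad \ip{x(t+\theta)}{Ax(t)}=\tfrac12\big(1+\mu\cos(2t+\theta)\big).
\]
Both expressions are positive, since $0\le\eta\le\mu<2/3$. Insert $v_j:=x(t+j\theta)/|x(t+j\theta)|$ in \eqref{eq:product}, take logarithms, and average over $t\in[0,2\pi]$. Using
\[
\frac1{2\pi}\int_0^{2\pi}\log(1+s\cos t)\,dt=\log\frac{1+\sqrt{1-s^2}}2,\qquad 0\le s<1,
\]
we obtain, for every $N\ge1$,
\[
\Lambda_N^{1/N}\ge\frac{1+\sqrt{1-\mu^2}}{1+\sqrt{1-\eta^2}} .
\]
Since $\mu^2<4/9<24/49$, squaring shows that $\sqrt{1-\mu^2}\ge1-7\mu^2/12$. Since $\eta^2\ge\mu^2/5$, we also have $\sqrt{1-\eta^2}\le1-\mu^2/10$. Therefore
\[
\rho\ge\frac{2-7\mu^2/12}{2-\mu^2/10}\ge\frac89 ,
\]
where the last inequality is equivalent to $\mu^2\le40/89$ and holds because $\mu^2<4/9$. This contradicts $\rho<8/9$ and completes the proof. \qed

\end{document}
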